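# Recursive expansions of degree eight for the matrix step function: the optimal cost up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how many matrix multiplications are needed to approximate the step function of a symmetric matrix by a composition of real polynomials of degree at most eight. For a fixed step location, gap $\xi$ and accuracy $\varepsilon$, the number in exact arithmetic is
$$3\log_\rho(1/\xi)+6\log_{20}\log(1/\varepsilon)+O(1),\qquad \rho=6.729\ldots.$$
The constant $\rho$ is the slope of one particular polynomial in the SP8 family of Rubensson, Jarlebring and Lorentzon. Every expansion within a constant of the optimal cost must widen the gap essentially by repeating this polynomial. The proof rests on a hidden convexity that holds in every degree. In the limit of a narrow gap, it shows that some optimal sequence of any given length consists of equioscillating polynomials, with at most one exception.

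## 1. Introduction

Let $X$ be a real symmetric matrix with spectrum in
$$I_L\cup I_R=[0,\mu-\xi/2]\cup[\mu+\xi/2,1],\qquad 0<\xi\le\min(\mu,1-\mu).$$
We want the spectral projector $f_\mu(X)$, where $f_\mu=0$ on $I_L$ and $f_\mu=1$ on $I_R$. A *recursive expansion* approximates it by
$$X_0=X,\qquad X_k=p_k(X_{k-1}),\quad k=1,\dots,n,$$
with real *component polynomials* $p_k$. It has accuracy $\varepsilon$ if $F=p_n\circ\dots\circ p_1$ satisfies $|F-f_\mu|\le\varepsilon$ on $I_L\cup I_R$.

A component of degree $d$ needs at least $\lceil\log_2d\rceil$ matrix multiplications, and we take this number as its *cost*. The expansion that we construct can be evaluated at exactly this cost. Let $M(\mu,\xi,\varepsilon)$ be the least total cost of an expansion with accuracy $\varepsilon$ whose components have degree at most eight.

Rubensson, Jarlebring and Lorentzon [14] showed that three multiplications and three stored matrices suffice for every polynomial of degree exactly eight. They introduced a family of eight equioscillating polynomials, called SP8, and in each iteration apply the member that widens the gap most. Each component also moves the gap, which changes what later components can achieve. They therefore left the optimal sequence of components as an open problem.

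We solve this problem up to an additive constant in the cost. The results are the following.

- For fixed $\mu$ and $0<\varepsilon\le1/4$,
$$M(\mu,\xi,\varepsilon)=3\log_\rho(1/\xi)+6\log_{20}\log(1/\varepsilon)+O(1),\qquad\rho=6.729\ldots \tag{1.1}$$
(Theorem 5.3). The two terms are about $1.091\log_2(1/\xi)$ and $1.388\log_2\log(1/\varepsilon)$. The lower bound allows arbitrary coefficients and any mixture of degrees up to eight.
- The first term is attained by moving the gap to $\mu_*\approx0.4251$ and then alternating between one polynomial and its mirror image, with a small correction for the width of the gap. Every expansion within a constant of the optimal cost must do essentially the same (Theorem 5.4).
- In the narrow-gap limit, for any number of components and any degree bounds, some exactly optimal sequence has at most one component outside the equioscillating families (Theorem 3.3). The exception is needed. In the same limit, SP8 components alone fall behind the optimum by an unbounded factor for all but countably many $\mu$, however they are selected (Corollary 4.3).

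Logarithms without a base are natural. The proof for degree eight uses values of eleven explicit polynomials, listed in Appendix A.

## 2. Background and related work

### 2.1. Recursive expansions

The classical component is McWeeny's $3x^2-2x^3$ [11]. Niklasson's SP2 method [12] uses quadratics and lets the gap move. Rubensson [13] accelerated both methods with nonmonotone components, and Suryanarayana [16] gave equioscillating components of higher odd degree for a centered gap. The evaluation scheme in [14] builds on work of Sastre [15]. Eight is the largest degree $2^c$ for which $c$ multiplications suffice for every polynomial of that degree [8].

### 2.2. Optimality results

For the sign function on two symmetric intervals, with odd components, it is optimal to choose each component by minimax approximation. See Lee, Lee, No and Kim [10] and Amsel, Persson, Musco and Gower [2]. In that setting a single number describes the current intervals. A moving gap requires two numbers, and the greedy argument no longer applies. Eremenko and Yuditskii [5] described the best single polynomial on two unequal intervals.

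One can also ask for the best polynomial computable with a given number of multiplications, whether or not it is a composition [1, Section 6.3]. Du and Su [4] study more general circuits for orthogonalization. Our lower bounds concern recursive expansions only.

### 2.3. Tools

We use Chebyshev's alternation theorem, Markov's inequality and the following theorem of Davis [3]; see also [6]. Let $d\ge3$, and let $c_1,\dots,c_{d-1}$ be real numbers whose consecutive differences are nonzero and alternate in sign. Then some real polynomial of degree $d$ takes these values, from left to right, at $d-1$ distinct real critical points. It is unique up to an increasing affine change of variable.

The counting argument in Section 3.2 is standard in reverse convex programming [7]. The potential in Section 4.3 is what ergodic optimization calls a sub-action [9].

## 3. The narrow-gap problem

For small $\xi$, an expansion widens the gap by a factor of about $F'(\mu)$. Given $\mu,\nu\in(0,1)$ and degree bounds $d_1,\dots,d_n\ge2$, we therefore consider the problem
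$$\text{maximize }F'(\mu)\quad\text{subject to}\quad F([0,\mu])\subset[0,\nu],\quad F([\mu,1])\subset[\nu,1], \tag{3.1}$$
where $F=p_n\circ\dots\circ p_1$ and $\deg p_k\le d_k$.

Fix a degree bound $d\ge2$. A *step* is a quadruple $(a,b,a',b')$ of positive numbers. A polynomial $p$ of degree at most $d$ is *admissible* for the step if
$$p([-a,0])\subset[-a',0],\qquad p([0,b])\subset[0,b'].$$
Let $\sigma>0$ be the largest slope $p'(0)$ of an admissible polynomial. The step is *feasible* if $\sigma\ge1$, or equivalently if some admissible polynomial has slope one. Changing each coordinate by a factor between $e^{-\delta}$ and $e^\delta$ changes $\sigma$ by a factor of at most $e^{2\delta}$, so $\sigma$ is continuous.

We will mostly use the reciprocal coordinates
$$(u,v,u',v')=(1/a,\,1/b,\,1/a',\,1/b').$$
By Markov's inequality, a feasible step satisfies
$$u'\le d^2u,\qquad v'\le d^2v. \tag{3.2}$$

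Suppose that $F$ satisfies the constraints in (3.1) and that $\gamma=F'(\mu)>0$. Normalize each partial composition by an affine map, so that it has value zero and slope one at $\mu$. It then maps $[0,\mu]$ and $[\mu,1]$ onto intervals $[-a_k,0]$ and $[0,b_k]$. Indeed, if either image contained zero in its interior, the corresponding image under $F$ would contain $\nu$ in its interior.

Thus (3.1) asks for the largest $\gamma$ such that a chain of $n$ feasible steps leads from $(a_0,b_0)=(\mu,1-\mu)$ to $(a_n,b_n)=(\nu,1-\nu)/\gamma$.

Consider *nodes*
$$-a\le x_{-l}<\dots<x_{-1}<0<x_1<\dots<x_r\le b.$$
Those of odd index are *peaks*, and those of even index are *valleys*. A polynomial *equioscillates* at the nodes if it equals $-a'$ at the left peaks, $b'$ at the right peaks and zero at the valleys.

A step is an *SP step of type $(L,R)$*, where $L+R=d-1$, if an admissible polynomial of slope one equioscillates at $L+1$ left nodes and $R+1$ right nodes. The outermost nodes must then be $-a$ and $b$, and the others are the $d-1$ critical points. For $d=8$ these are the SP8 polynomials of [14] with the gap shrunk to a point.

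### 3.1. Convexity of the obstructions

Let $0\le l\le d$ and $r=d-l$. A *certificate of type $l$* for a step is a polynomial $q$ of degree at most $d$, with $q(0)=0$ and $q'(0)=1$, that satisfies the following at some $l$ left nodes and $r$ right nodes:

- $q\le-a'$ at left peaks and $q\ge0$ at left valleys;
- $q\ge b'$ at right peaks and $q\le0$ at right valleys.

Let $K_l$ be the set of steps that have such a certificate, written in reciprocal coordinates.

**Lemma 3.1.** *Each $K_l$ is a convex cone.*

*Proof.* The map $q\mapsto Q(w)=w^dq(1/w)$ is a bijection from the polynomials with $\deg q\le d$, $q(0)=0$, $q'(0)=1$ onto the monic polynomials of degree $d-1$. Let $y_1>\dots>y_d$ be the reciprocals of the nodes. The nodes lie in the required intervals exactly when $y_j\ge v$ for $j\le r$ and $y_j\le-u$ for $j>r$.

The signs required of $q$ say that $(-1)^{j-1}Q(y_j)\ge0$ for all $j$. Equivalently, $Q(w)/\prod_j(w-y_j)$ has nonnegative residues. This holds exactly when the zeros of $Q$ are real and interlace with the nodes:
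$$y_1\ge w_1\ge y_2\ge\dots\ge w_{d-1}\ge y_d.$$
The remaining requirement at a right peak is
$$|y_j|\le\Big(v'\prod_{k=1}^{d-1}|y_j-w_k|\Big)^{1/d}. \tag{3.3}$$
At a left peak it is the same with $u'$ in place of $v'$.

Under the preceding linear inequalities, every absolute value in (3.3) is a linear function. The geometric mean is concave. The conditions therefore define a convex cone in the variables $(u,v,u',v',y,w)$, and $K_l$ is a projection of this cone. ∎

**Lemma 3.2.** *Let $S$ be a feasible step, and let $p$ be admissible for it with slope one.*

1. *Every certificate for $S$ equals $p$. In particular, $S$ is not an interior point of any $K_l$.*
2. *$S$ belongs to at most two of the cones $K_l$. If it belongs to two, it is an SP step.*
3. *Every infeasible step sufficiently close to $S$ is an interior point of some $K_l$ that contains $S$.*

*Proof.* (1) If $q$ is a certificate, then $(q-p)/x^2$ has degree at most $d-2$ and weakly alternates in sign at $d$ points. Hence it is zero. At an interior point of $K_l$ there would be a certificate with strict inequality at the peaks, and this cannot equal $p$.

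(2) If $S\in K_l\cap K_{l'}$ with $l<l'$, then by (1) the polynomial $p$ equioscillates at $l'$ left nodes and $d-l$ right nodes. All but at most two of these are critical points. Thus $l'=l+1$, and $S$ is an SP step.

(3) We first show that, for any step, an admissible polynomial $q$ of largest slope equioscillates at $d$ nodes. Mark the zeros of $q$ in $[-a,b]$ with a plus sign. Mark the points of $[-a,b]$ where $q\in\{-a',b'\}$ with a minus sign.

If the marks changed sign fewer than $d$ times, some polynomial $h$ of degree less than $d$ would have exactly these signs at the marked points. For small $\delta>0$, the polynomial $q+\delta xh$ would then be admissible and have a larger slope. So there are $d+1$ points with alternating marks, and they can be chosen to include zero. The other $d$ points are the required nodes.

Now let infeasible steps $S_i$ tend to $S$. Their extremal polynomials $q_i$ have slopes $\sigma_i<1$, and $\sigma_i\to1$ by continuity. Pass to a subsequence on which the number $l$ of left nodes is constant and the polynomials and nodes converge.

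The polynomial $q_i/\sigma_i$ remains a certificate when $a'$ and $b'$ are enlarged by the factor $1/\sigma_i$. Membership in $K_l$ is preserved by scaling, by enlarging $a,b$ and by reducing $a',b'$. Hence $S_i$ is interior to $K_l$.

The limiting nodes are distinct and nonzero, because the values at neighboring nodes, and at $x_{\pm1}$ and zero, stay apart. So the limiting polynomial is a certificate of type $l$ for $S$. This rules out a sequence of counterexamples to (3). ∎

### 3.2. Optimal sequences

At a feasible step $S$, choose a supporting hyperplane for each cone $K_l$ that contains $S$. These exist by Lemma 3.1 and Lemma 3.2(1), and each misses the interior of its cone. The rest of Lemma 3.2 gives the following property.

> **(H)** All steps near $S$ that lie in the chosen hyperplanes are feasible. There are at most two hyperplanes, and at most one unless $S$ is an SP step.

A chain for (3.1) has $2n-1$ unknowns: the pairs $(u_k,v_k)$ for $0<k<n$, and $\gamma$. Every step depends affinely on them. By (3.2) and the continuity of $\sigma$, the optimal chains form a nonempty compact set. Choose one whose vector of unknowns has the largest Euclidean norm.

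Suppose that two of its steps are not SP steps. Then (H) imposes at most $2n-2$ affine equations, so the chain is an interior point of a segment of feasible chains. The affine function $\gamma$ is maximal there and hence constant on the segment. One end of the segment has a larger norm, which is a contradiction. We have proved the following.

**Theorem 3.3.** *For all $\mu,\nu\in(0,1)$ and all degree bounds $d_1,\dots,d_n\ge2$, problem (3.1) has a solution in which all steps but at most one are SP steps.*

## 4. The optimal polynomial of degree eight

It remains to compare the SP steps with one another. We describe a step by
$$t=\log\frac ba,\qquad t'=\log\frac{b'}{a'},\qquad g=\frac12\log\frac{ab}{a'b'}. \tag{4.1}$$
By Davis's theorem, $(a',b')$ determines a unique SP step of each type with $L,R\ge1$. The same holds if $L=0$ or $R=0$, where the polynomial is a rescaled Chebyshev polynomial. Each type therefore defines two functions
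$$g=G(t'),\qquad t=T(t').$$
The mirror image $p(x)\mapsto-p(-x)$ exchanges $L$ and $R$ and changes the signs of $t$ and $t'$.

### 4.1. Dependence on the peak heights

Fix $L,R\ge1$, and allow each peak its own height $h_j=|p(x_j)|>0$. We still require $p(0)=0$, $p'(0)=1$ and $p=0$ at the valleys. The outermost nodes are still called $-a$ and $b$, and all other nodes are critical points.

By Davis's theorem, the heights determine $p$, $a$ and $b$. They do so smoothly, by the implicit function theorem: a variation of $p$ that vanishes doubly at zero and at the $d-1$ critical points is zero.

Let $s_j$ run over the peaks other than $-a$ and $b$, and put
$$m_j=-\frac{p(s_j)}{s_j^2\,p''(s_j)}>0,\qquad \alpha=\sum_{s_j>0}\frac{m_j\,a}{a+s_j},\qquad\beta=\sum_{s_j<0}\frac{m_j\,b}{b-s_j}. \tag{4.2}$$
Partial fractions give
$$\frac{p(x)}{xp'(x)}=\frac1d+\sum_j\frac{m_js_j}{s_j-x}.$$
Setting $x=0$ shows that $\sum_jm_j=1-1/d$.

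**Lemma 4.1.** *Take any polynomial of this kind. Define $t,t',g$ by (4.1), where $a'$ and $b'$ are its smallest left and right peak heights. Then, for $|\theta|\le1/2$ and all real $x$,*
$$G(x)-\theta T(x)\le g-\theta t+\Big[\frac{\alpha-\beta}2-\theta(1-\alpha-\beta)\Big](x-t'). \tag{4.3}$$
*The function $G-\theta T$ is strictly concave. For an SP polynomial, $G'=(\alpha-\beta)/2$ and $T'=1-\alpha-\beta\in(0,1)$.*

*Moreover, $a$ and $b$ are nondecreasing in each height. If every $\log h_j$ changes by at most $\delta$, then $\log a$ and $\log b$ change by at most $\delta$, and $\alpha$ and $\beta$ by at most $3\delta$.*

*Proof.* Let each $\log h_j$ vary at rate $\eta_j$. Comparing poles gives
$$\frac{\dot p(x)}{x^2p'(x)}=\sum_j\frac{\eta_jm_j}{s_j-x}.$$
A point $x$ at which the value of $p$ is held fixed therefore moves according to
$$(\log|x|)^{\displaystyle\cdot}=Y(x):=\sum_j\frac{\eta_jm_j\,x}{x-s_j}. \tag{4.4}$$
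This also applies to a peak $s_j$ with $\eta_j=0$. At that peak, $-1/m_j$ is the second derivative of $\log|p|$ with respect to $\log|x|$. The flow (4.4) stretches the coordinate $\log|x|$ at rate $xY'(x)$, so
$$(\log m_j)^{\displaystyle\cdot}=2s_jY'(s_j). \tag{4.5}$$

Put $\pi_j=\partial\log b/\partial\log h_j$. By (4.4), $\pi_j=m_jb/(b-s_j)>0$ at an interior peak. If $b$ is a peak, its own height contributes $p(b)/(bp'(b))>0$. The height at $-a$ has no effect on $b$. Multiplying all heights by a constant multiplies all nodes by that constant, so $\sum_j\pi_j=1$. This proves the monotonicity and the bound for $\log b$. The claims for $a$ follow by symmetry.

Let $D_L$ and $D_R$ be the derivatives obtained by taking $\eta_j=1$ on one side and $\eta_j=0$ on the other. Let $Y_L$ and $Y_R$ be the corresponding functions in (4.4). Then $D_L\log b=\beta$ and $D_R\log b=1-\beta$. For $s_j<0$,
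$$D_R\log m_j=\sum_{s_i>0}\frac{2m_is_i|s_j|}{(s_i+|s_j|)^2}\in[0,\tfrac12],\qquad D_R\log\frac b{|s_j|}=1-\beta-Y_R(s_j)\in[\tfrac1d,1]. \tag{4.6}$$
The second inclusion uses $\beta+Y_R(s_j)\le\sum_i m_i$.

It follows that $D_R\beta>0$. Thus $\log b$ is strictly concave along the flow $D_R$. By symmetry and scaling, so is $\log a$, and $D_R\log a=\alpha$. Consequently
$$g-\theta t=(\tfrac12+\theta)\log a+(\tfrac12-\theta)\log b-\tfrac12\log(a'b')$$
is strictly concave in $t'$ along this flow, and its derivative is the bracket in (4.3). Lowering all heights to the smallest one on each side gives the SP polynomial and does not increase $a$ or $b$. This proves (4.3) and the statements about $G$ and $T$.

Finally, equality of mixed derivatives and scaling give
$$\partial\beta/\partial\log h_j=D_L\pi_j=-D_R\pi_j.$$
For $s_j<0$, (4.6) bounds this by $\frac32\pi_j$ in absolute value. For $s_j>0$ we have $D_L\log m_j\in[0,\frac12]$ and
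$$D_L\log\frac b{b-s_j}=-s_j\,\frac{Y_L(b)-Y_L(s_j)}{b-s_j}\in[-1,0],$$
because $Y_L$ is concave and increasing on $[0,\infty)$, with $Y_L(0)=0$ and $Y_L\le1$. So the same bound holds.

The derivatives $\partial\beta/\partial\log h_j$ sum to zero, which bounds the remaining one, at $b$, by $\frac32$. Their absolute values therefore sum to at most $3$. The argument for $\alpha$ is symmetric. ∎

### 4.2. The stationary step

Take the type $(3,4)$. The function $x+T(x)$ has derivative greater than one, so there is a unique $t_*$ with $T(-t_*)=t_*$. Define
$$\rho=e^{G(-t_*)},\qquad b_*=e^{t_*},\qquad\kappa=\frac{G'(-t_*)}{1+T'(-t_*)}.$$
The corresponding *stationary step* is $(a,b,a',b')=(1,\,b_*,\,b_*/\rho,\,1/\rho)$. Call its polynomial $p_*$.

Row 1 of Table 2 approximates $p_*$. In that row the logarithms of the heights on each side agree to within $10^{-5}$, and $|t+t'|<10^{-5}$. By Lemma 4.1, $|t'+T(t')|<2\cdot10^{-5}$, and hence $|t'+t_*|<2\cdot10^{-5}$. Up to scaling, $p_*$ is therefore reached by changing the logarithms of the heights by at most $3\cdot10^{-5}$. A second application of the lemma gives
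$$|\log\rho-1.90650|<3\cdot10^{-5},\qquad|t_*-0.30187|<3\cdot10^{-5},\qquad0.0272<\kappa<0.0275. \tag{4.7}$$

Let $P_*$ be $p_*$ with its domain and range rescaled to $[0,1]$. It maps $\mu_*=1/(1+b_*)\approx0.4251$ to $1-\mu_*$ with slope $\rho$. Its mirror image $1-P_*(1-x)$ maps $1-\mu_*$ back to $\mu_*$ with the same slope.

### 4.3. A potential for all steps

Other steps can have slope greater than $\rho$, but they move the gap to a worse position. We account for this with a potential.

Let $\psi$ be the even, continuously differentiable function with
$$\psi(t)=\tfrac1{10}t^2+\tfrac52\kappa^2\quad(0\le t\le5\kappa),\qquad\psi(t)=\kappa t\quad(5\kappa\le t\le\tfrac12),$$
$$\psi'(t)=\min\big\{\kappa+\tfrac15(t-\tfrac12),\ \tfrac1{20}\big\}\quad(t\ge\tfrac12).$$
It is convex, and (4.7) gives
$$\psi(t)\ge\kappa|t|,\qquad\frac{|t|}{20}-0.013\le\psi(t)\le\frac{|t|}{20}+0.002. \tag{4.8}$$
Define
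$$\Lambda(u,v)=\sqrt{uv}\,\exp\psi\big(\log(u/v)\big).$$
This function is homogeneous of degree one. Since $\psi''+\psi'^2<1/4$, it is strictly concave on every line that misses the origin.

Let $d=2^c$ with $c\in\{1,2,3\}$. Fix $(u',v')$, and minimize $\Lambda(u,v)$ over the feasible steps. A minimizer exists by (3.2). If it were not an SP step, (H) would make it an interior point of a feasible segment, and $\Lambda$ has no minimum at such a point. So *every minimizer is an SP step*.

For an SP step with $t'=x$, put
$$\Psi(x)=\log\frac{\Lambda(u',v')}{\rho^{c/3}\Lambda(u,v)}=G(x)+\psi(x)-\psi(T(x))-\frac c3\log\rho.$$
We show that $\Psi\le0$ for every type. By symmetry we may assume $L<R$.

**Types $(0,1)$, $(0,3)$ and $(0,7)$.** For type $(0,1)$ we have $p(x)=x(1-x/b)$. With $\lambda=\log(1+e^{-t})$ this gives $t'=t-\log4-\lambda$ and $g=\log2-\lambda/2$. Therefore
$$\Psi\le0.058-\lambda/2+\psi(t')-\psi(t).$$

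- If $\lambda\le0.12$, then $t'>0.55$ and $\psi(t)-\psi(t')>0.068$.
- If $0.12\le\lambda\le0.3$, then $t>1$ and $-0.7<t'<t$, so $\psi(t')\le\psi(t)$.
- If $\lambda\ge0.3$, we use $\psi(t')-\psi(t)\le(\log4+\lambda)/20$.

In each case $\Psi\le-0.002$. Steps of types $(0,3)$ and $(0,7)$ are compositions of two and three steps of type $(0,1)$, and the values of $\Psi$ add.

For the remaining types, let $N(x)$ be the right side of (4.3) minus $(c/3)\log\rho$. Table 1 lists the lines $N$ obtained from rows 2–11 of Table 2.

*Table 1. Rounded lines $N$ and the ranges on which they are used.*

| Row | Type | $\theta$ | $N(x)$ | Range of $x$ |
|---|---|---|---|---|
| 2 | (3,4) | $\kappa$ | $0.0116+0.0541x$ | $(-\infty,-0.5]$ |
| 3 | (3,4) | $\kappa$ | $-0.0040+0.0065x$ | $[-0.14,0.07]$ |
| 4 | (3,4) | $\kappa$ | $-0.0017-0.0293x$ | $[0.07,0.5]$ |
| 5 | (3,4) | $\kappa$ | $0.0093-0.0580x$ | $[0.5,\infty)$ |
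| 6 | (2,5) | 1/20 | $-0.033+0.059x$ | $(-\infty,0]$ |
| 7 | (2,5) | 1/20 | $-0.040-0.057x$ | $[0,\infty)$ |
| 8 | (1,6) | 1/20 | $-0.091+0.062x$ | $(-\infty,0]$ |
| 9 | (1,6) | 1/20 | $-0.064-0.070x$ | $[0,\infty)$ |
| 10 | (1,2) | 1/20 | $-0.052+0.060x$ | $(-\infty,0]$ |
| 11 | (1,2) | 1/20 | $-0.034-0.097x$ | $[0,\infty)$ |

**Types $(2,5)$, $(1,6)$ and $(1,2)$.** By (4.8), $\Psi(x)\le N(x)+|x|/20+0.015$. Rows 6–11 show that this is below $-0.01$.

**Type $(3,4)$.** By (4.8), $\Psi\le N+\psi$. The function $N+\psi$ is convex, and on the two unbounded ranges it decreases outwards. It is therefore enough to evaluate it at the finite endpoints.

The maxima for rows 2–5 are approximately $-0.0018$, $-0.0011$, $-0.0014$ and $-0.0061$. Rounding and the uncertainty in (4.7) change them by less than $5\cdot10^{-4}$.

The range $[-0.5,-0.14]$ remains. There $\psi(x)=-\kappa x$. By the choice of $\kappa$, the tangent to $G-\kappa T$ at $-t_*$ is exactly $\log\rho+\kappa x$. Strict concavity gives $\Psi(x)\le0$, with equality only at $x=-t_*$.

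This proves the inequality in the following theorem.

**Theorem 4.2.** *Every feasible step with degree bound $2^c$, where $c\in\{1,2,3\}$, satisfies*
$$\Lambda(u',v')\le\rho^{c/3}\Lambda(u,v). \tag{4.9}$$
*If the ratio of the two sides tends to one along a sequence of such steps with fixed $c$, then $c=3$. After scaling, a subsequence then converges to the stationary step or its mirror image.*

*Proof of the second statement.* Scale the steps so that $\Lambda(u',v')=1$. The largest value of $\Psi(t')$ over all types tends to zero. The estimates above force $c=3$ and $|t'|\to t_*$.

By (3.2) and the boundedness of $\Lambda(u,v)$, a subsequence of the steps converges. Its limit gives equality in (4.9), so it minimizes $\Lambda(u,v)$. It is therefore an SP step with $\Psi=0$. ∎

A chain can attain amplification of order $\rho^n$ from any $\mu$. It first enlarges one of the two intervals until their lengths have ratio $b_*$. It then alternates between the stationary step and its mirror image. The initial adjustment cannot usually be omitted.

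**Corollary 4.3.** *For all but countably many $\mu$, every infinite chain of SP steps of degree eight that starts at $(\mu,1-\mu)$ has amplification $1/(a_n+b_n)=o(\rho^n)$.*

*Proof.* Let $\Psi_k\le0$ be the value of $\Psi$ in step $k$. Then
$$\frac1{a_n+b_n}\le\Lambda(u_n,v_n)=\Lambda(u_0,v_0)\,\rho^n\exp\sum_{k\le n}\Psi_k.$$
If the conclusion fails, then $\Psi_k\to0$. So the types are eventually $(3,4)$ or $(4,3)$, and $t_k=\log(b_k/a_k)$ satisfies $|t_k|\to t_*$.

For large $k$ we have $|t_{k-1}|=T(-|t_k|)$, with $T$ of type $(3,4)$. Since $0<T'<1$, the distance from $|t_k|$ to $t_*$ is eventually nondecreasing. It must therefore be zero. Thus $t_0$ is the image of $\pm t_*$ under a finite composition of the eight maps $T$, and there are countably many such images. ∎

## 5. The number of multiplications

We return to a positive gap. The letter $C$ denotes positive constants that may change from line to line. Terms $O(1)$ may depend on $\mu$.

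### 5.1. An expansion that attains the bound

The polynomial $P=-\rho p_*$ maps $[-1,0]$ onto $[0,b_*]$, and $[0,b_*]$ onto $[-1,0]$. It sends the valleys to zero, so it needs a small correction. Choose $h\in(0,1)$ such that $P$ is monotone on $[-h,h]$. Put $D=\rho b_*/h$ and
$$P_\delta(x)=(1-D\delta)P(x)-D\delta\,x/b_*.$$
For small $\delta>0$ this polynomial has degree exactly eight. It is a convex combination of two maps that send each of the two intervals into the other.

For $\delta\le|x|\le h$, the first term has modulus at least $\rho\delta(1-C\delta)$. For $|x|\ge h$, the second term has modulus at least $\rho\delta$. The two terms never have opposite signs. Hence
$$P_\delta([-1,-\delta])\subset[\delta^+,b_*],\qquad P_\delta([\delta,b_*])\subset[-1,-\delta^+],\qquad\delta^+=\rho\delta(1-C\delta).$$
Fix $\delta_*>0$ such that these inclusions hold, and $\delta^+\ge2\delta$, for all $\delta\le\delta_*$.

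**Algorithm 1 (stationary expansion).**

1. Set $X\leftarrow X-\mu I$ and $\delta\leftarrow\xi/2$.
2. While $\delta<\delta_*$, set $X\leftarrow P_\delta(X)$ and $\delta\leftarrow\delta^+$. Let $j$ be the number of iterations.
3. Set $X\leftarrow\frac12I+(-1)^jX/(2b_*)$, and apply $3x^2-2x^3$ a fixed, sufficiently large number of times.
4. Alternate between $q(x)=56x^5-140x^6+120x^7-35x^8$ and $1-q(1-x)$ until the accuracy is $\varepsilon$.

The values of $\delta$ in step 2 grow geometrically, so the product of the factors $1-C\delta$ is bounded away from zero. Thus $j=\log_\rho(1/\xi)+O(1)$. Step 3 reduces the error below any prescribed constant.

Step 4 is the purification scheme of [14]. The polynomial $q$ has order five at zero and order four at one, so each pair of iterations has order twenty and costs six multiplications.

This proves the upper bound in (1.1). With the evaluation scheme of [14, Section 3], the algorithm stores three matrices.

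### 5.2. The lower bound

Take any expansion of accuracy $\varepsilon\le1/4$. Absorb components of degree one into their neighbors, so that the costs $c_k$ lie in $\{1,2,3\}$.

After $k$ iterations the images of $I_L$ and $I_R$ are disjoint intervals, because their final images are disjoint. By affine changes of variable we normalize them to $[0,a_k]$ and $[1-b_k,1]$. The gap has length $\xi_k=1-a_k-b_k$. The next lemma uses the usual count of critical points of a best approximation; compare [5].

**Lemma 5.1.** *There is a polynomial $q_k$ of degree at most $d=2^{c_k}$ that maps $[0,a_{k-1}]$ into $[0,a_k]$, maps $[1-b_{k-1},1]$ into $[1-b_k,1]$, and is increasing on the gap.*

*Proof.* On each source interval, measure the distance from the midpoint of its target in units of half the target's length. Let $q_k$ minimize the largest such distance. The minimum is positive, and it is at most one because $p_k$ is a competitor. The error alternates at $d+2$ points.

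The values of $q_k$ cannot alternately rise and fall through all these points, since $q_k'$ has at most $d-1$ zeros. Hence both intervals contain alternation points, the last on the left has positive error, and the first on the right has negative error.

Apply the mean value theorem between consecutive alternation points in the same interval. This gives $d$ points at which the sign of $q_k'$ alternates on each side and is positive next to the gap. A negative value of $q_k'$ in the gap would give $d$ sign changes, which is impossible. ∎

We measure the progress in widening the gap by
$$\ell_k=\int_{a_k}^{1-b_k}\omega(x)\,dx,\qquad\omega(x)=\Lambda\Big(\frac1x,\frac1{1-x}\Big)\ge2.$$
Let $J_k$ be the part of the old gap that $q_k$ maps onto the new gap. For $x\in J_k$ with $q_k'(x)>0$, the polynomial $(q_k(x+\cdot)-q_k(x))/q_k'(x)$ has slope one and is admissible for the step
$$(u,v,u',v')=\Big(\frac1x,\ \frac1{1-x},\ \frac{q_k'(x)}{q_k(x)},\ \frac{q_k'(x)}{1-q_k(x)}\Big). \tag{5.1}$$
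Theorem 4.2 gives $q_k'(x)\,\omega(q_k(x))\le\rho^{c_k/3}\omega(x)$. Integration over $J_k$ yields, for gaps of any width,
$$\ell_k\le\rho^{c_k/3}\ell_{k-1}. \tag{5.2}$$

We measure the progress in purification by
$$y_k=\log\max(1,\xi_k/a_k),\qquad z_k=\log\max(1,\xi_k/b_k),\qquad\Pi_k=(y_k+K)(z_k+K),$$
where $K\ge2$ is a large absolute constant. The second part of the next lemma shows that an iteration on a small gap cannot make substantial progress of both kinds.

**Lemma 5.2.**

1. *$\Pi_k\le20^{c_k/3}\Pi_{k-1}$.*
2. *If $\ell_{k-1}$ is below a sufficiently small absolute constant and $\ell_k>\ell_{k-1}$, then $\log\Pi_k\le\log\Pi_{k-1}+C\ell_{k-1}$.*

*Proof.* (1) Rescale both gaps to $[0,1]$, and write $q$ for the rescaled $q_k$. Then $q'(x_0)\ge1$ for some $x_0\in[0,1]$. The left source interval contains $[-a,0]$, where $a=e^{-y_{k-1}}\le1$.

Let $L$ be the number of zeros of $q'$ with real part less than $1/2$, and put $R=d-1-L$. For $x\in[-a,0]$, a product over the zeros $\zeta$ of $q'$ gives
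$$|q'(x)|\ge\prod_\zeta\frac{|x-\zeta|}{|x_0-\zeta|}\ge\prod_\zeta\frac{|x-\zeta|}{|x-\zeta|+2}.$$
Divide $[-a,0]$ into $d$ equal parts. The interior of one part contains no $\operatorname{Re}\zeta$, and on its middle third $|q'|\ge a^L/C$. The left target interval therefore has length at least $a^{L+1}/C$. The same argument applies on the right, so
$$y_k\le(L+1)y_{k-1}+C,\qquad z_k\le(R+1)z_{k-1}+C.$$

Take $K\ge10C$. Then $y+K$ grows by a factor of at most $\max(L+1,\,1.1)$, and $z+K$ by at most $\max(R+1,\,1.1)$. For $d=2,4,8$ the product of these factors is at most $2.2$, $6$ and $20$, respectively. Each of these is at most $20^{c_k/3}$.

(2) Since $\ell_k>\ell_{k-1}$, some $x\in J_k$ gives $\Lambda(u',v')>\Lambda(u,v)$ in (5.1). By (4.8), $\Lambda(u,v)$ is within constant factors of $\max(u,v)^{0.55}\min(u,v)^{0.45}$. By (3.2), $\max(u',v')\le64\max(u,v)$. It follows that
$$2q_k'(x)\ge\min(u',v')\ge\min(u,v)/C\ge1/C.$$

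The polynomial $q_k$ maps $[0,1]$ into itself, so $|q_k''|\le C$ there by Markov's inequality. At points of $[0,1]$ within distance $2\xi_{k-1}$ of $x$, its derivative is thus $q_k'(x)(1+O(\xi_{k-1}))$. Hence
$$\xi_k\le q_k'(x)\,\xi_{k-1}(1+C\xi_{k-1}),\qquad a_k\ge q_k'(x)\min(a_{k-1},\xi_{k-1})(1-C\xi_{k-1}).$$
This gives $y_k\le y_{k-1}+C\xi_{k-1}$, and likewise for $z_k$. Finally, $\xi_{k-1}\le\ell_{k-1}$. ∎

The accuracy of the expansion implies $\xi_n\ge1/3$ and $y_n,z_n\ge\log(1/(4\varepsilon))$. Thus
$$\ell_0=O(\xi),\qquad\Pi_0=O(1),\qquad\ell_n\ge2/3,\qquad\Pi_n\ge\log^2(1/\varepsilon).$$
Fix a small constant $\ell_*\in(0,2/3)$, and let $m$ be the first index with $\ell_m\ge\ell_*$. Put
$$H_k=\max_{j\le\min(k,m)}\ell_j,\qquad A_k=3\log_\rho H_k,\qquad B_k=3\log_{20}\Pi_k.$$
We bound the increase of $A+B$ in iteration $k$.

- If $k>m$ or $\ell_k\le\ell_{k-1}$, then $A$ is unchanged. By Lemma 5.2(1), $B$ increases by at most $c_k$.
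- Otherwise $A$ increases by at most $c_k$, by (5.2), and $B$ by at most $CH_{k-1}$, by Lemma 5.2(2). We choose $\ell_*$ so that $C\ell_*\le1/3$. If also $H_k\le\frac32H_{k-1}$, the total increase is at most $3\log_\rho\frac32+\frac13<1\le c_k$.

So the increase can exceed $c_k$ only when $H_k>\frac32H_{k-1}$. The numbers $H_{k-1}$ for these iterations grow geometrically and are below $\ell_*$. The excesses therefore sum to at most $3C\ell_*\le1$. Consequently
$$\sum_kc_k\ge(A_n-A_0)+(B_n-B_0)-1\ge3\log_\rho\frac1\xi+6\log_{20}\log\frac1\varepsilon-O(1). \tag{5.3}$$
Together with Section 5.1, this proves the main result.

**Theorem 5.3.** *For each $\mu\in(0,1)$ there is a constant $C_\mu$ such that, for $0<\xi\le\min(\mu,1-\mu)$ and $0<\varepsilon\le1/4$,*
$$\Big|M(\mu,\xi,\varepsilon)-3\log_\rho\frac1\xi-6\log_{20}\log\frac1\varepsilon\Big|\le C_\mu.$$
*Algorithm 1 attains this cost up to an additive constant, with three stored matrices.*

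### 5.3. Expansions of nearly optimal cost

The same accounting identifies the components of a good expansion.

**Theorem 5.4.** *Fix $\mu\in(0,1)$ and $\tau>0$. There is a constant $C$ with the following property. Let $\xi,\varepsilon$ be as in Theorem 5.3, and take an expansion of accuracy $\varepsilon$, with components of degree at most eight, whose cost is at most $M(\mu,\xi,\varepsilon)+E$. Then at least*
$$\log_\rho(1/\xi)-C(E+1)$$
*of its components, normalized as in Section 5.2, are within $\tau$ of $P_*(x)$ or $1-P_*(1-x)$, uniformly on $[0,1]$.*

*Proof.* Call such a component *close*. We claim that, for sufficiently small $\ell_*,\chi>0$, the conditions
$$\ell_{k-1}<\ell_*,\qquad3\log_\rho(\ell_k/\ell_{k-1})>c_k-\chi$$
imply that $p_k$ is close.

Otherwise take a sequence of counterexamples with $\ell_*,\chi\to0$ and constant $c_k$. In each of them, choose $x\in J_k$ such that $\Lambda(u',v')/\Lambda(u,v)\ge\ell_k/\ell_{k-1}$ in (5.1). By Theorem 4.2, $c_k=3$. After passing to a subsequence and possibly to mirror images, the old gaps shrink to $\mu_*$ and the new gaps to $1-\mu_*$. Since $\omega(\mu_*)=\omega(1-\mu_*)$, we get $\xi_k/\xi_{k-1}\to\rho$.

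The polynomials $p_k$ are bounded on intervals of fixed length, so a further subsequence converges. Its limit maps $[0,\mu_*]$ into $[0,1-\mu_*]$, maps $[\mu_*,1]$ into $[1-\mu_*,1]$, and has slope at least $\rho$ at $\mu_*$. The polynomial $p_*$ is a certificate for the stationary step, so Lemma 3.2(1) forces the limit to be $P_*$. This contradiction proves the claim.

Now reduce $\ell_*$ so that $B$ increases by at most $\chi/2$ in every iteration in which $A$ increases. If such an iteration is not close, then $A+B$ increases by at most $c_k-\chi/2$. The derivation of (5.3), together with Theorem 5.3, shows that there are at most $C(E+1)$ of these iterations.

The total increase of $A$ is at least $3\log_\rho(1/\xi)-C$, and each iteration contributes at most three. The stated number of close components follows. ∎

## 6. Discussion

The optimal choice of components is simpler than the greedy one. After a single shift of the gap, one fixed polynomial with an explicit correction attains the optimal cost up to a constant, and no nonlinear systems are solved during the expansion. The larger slopes observed in [14] far from the center cannot be sustained. On the other hand, the purification scheme of [14], and its purification order of twenty per six multiplications, cannot be improved within this class.

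Several questions remain. We have not estimated the constant in Theorem 5.3 or run numerical experiments, so we do not claim that Algorithm 1 is faster than SP8 for moderate gaps. We have not analyzed rounding errors. The exact statement of Theorem 3.3 is proved only in the narrow-gap limit. It holds in every degree, but we have identified the optimal rate only for degree at most eight. We expect the types with $|L-R|\le1$ to give the optimal rate in every degree.

## Appendix A. Data for Section 4

Each row of Table 2 defines a polynomial with $p'(0)=1$. It has the listed double zeros, a simple zero at the origin, and a simple zero at one endpoint. That endpoint is $b$ for type $(2,5)$ and $-a$ for the other types. The intervals and zeros are exact decimals.

The last five columns are the quantities in Lemma 4.1, with errors below $10^{-4}$. They were obtained by direct evaluation, without interval arithmetic software. To reproduce a row, solve $p'/p=0$ between consecutive zeros, evaluate the heights, and apply (4.1) and (4.2). The identity $\sum_jm_j=1-1/d$ serves as a check.

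*Table 2. The eleven polynomials.*

| Row | Type | $[-a,b]$ | Double zeros | $t'$ | $t$ | $g$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|---|---|---|---|
| 1 | (3,4) | [−1, 1.352378] | −0.657586, 0.661994, 1.266508 | −0.3019 | 0.3019 | 1.9065 | 0.3855 | 0.3144 |
| 2 | (3,4) | [−1, 1.2513] | −0.6640, 0.6046, 1.1706 | −0.5620 | 0.2242 | 1.8939 | 0.4134 | 0.2890 |
| 3 | (3,4) | [−1, 1.4363] | −0.65255, 0.7100, 1.3460 | −0.1023 | 0.3621 | 1.9117 | 0.3640 | 0.3346 |
| 4 | (3,4) | [−1, 1.5922] | −0.6438, 0.8000, 1.4940 | 0.2391 | 0.4651 | 1.9105 | 0.3276 | 0.3696 |
| 5 | (3,4) | [−1, 1.7331] | −0.6366, 0.8822, 1.6278 | 0.5188 | 0.5499 | 1.9007 | 0.2987 | 0.3982 |
| 6 | (2,5) | [−0.354, 1] | −0.300, 0.358, 0.810 | −0.6091 | 1.0385 | 1.8891 | 0.4120 | 0.2609 |
| 7 | (2,5) | [−0.241, 1] | −0.200, 0.378, 0.8174 | 0.5249 | 1.4230 | 1.9073 | 0.2867 | 0.3665 |
| 8 | (1,6) | [−0.120, 1] | 0.250, 0.664, 0.9585 | −0.5382 | 2.1203 | 1.8881 | 0.3713 | 0.2059 |
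| 9 | (1,6) | [−0.065, 1] | 0.263, 0.670, 0.9593 | 0.8011 | 2.7334 | 1.9234 | 0.2166 | 0.3093 |
| 10 | (1,2) | [−1, 1.512] | 1.2 | −0.7513 | 0.4134 | 1.1946 | 0.3417 | 0.1731 |
| 11 | (1,2) | [−1, 3.705] | 3 | 1.0177 | 1.3097 | 1.2041 | 0.1689 | 0.3107 |

Section 4.2 needs more digits for row 1. Its interior peaks are near $-0.91065$, $-0.28952$, $0.25557$ and $1.02278$. The heights at these points and at $b$ are approximately
$$0.2009641,\quad0.2009638,\quad0.1486002,\quad0.1486003,\quad0.1485994.$$
These give $t'\approx-0.301871$, $t\approx0.301865$ and $g\approx1.906498$.
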